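# A Short Proof that the Price of Anarchy is Fragile in Single-Selection Coverage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-selection coverage game, each agent picks one resource, and the system earns the total value of the resources picked. Suppose that values lie in $[0,1]$, that $k$ compromised agents ignore all others, and that the remaining agents maximize their marginal contributions. Seaton and Brown's fragility theorem states that every pure Nash equilibrium earns at least a fraction $\min\{1/2,\,1/(k+1-D)\}$ of the optimum, where $D$ is the infimal total increase in resource values needed for some optimum to be an equilibrium. We give a short, self-contained proof. It bounds $D$ by one explicit perturbation, which raises a set of resources to a common value, and then counts the resources that an equilibrium misses. We also verify that the bound is tight, as an infimum, for every possible pair $(k,D)$.

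## I. Introduction

A multiagent system can be controlled by giving each agent a utility function and letting the agents settle at a Nash equilibrium [1]. For submodular objectives and marginal contribution utilities, every such equilibrium earns at least half of the optimum [2]; that is, the *price of anarchy* is at least $1/2$. This guarantee depends on the agents seeing one another. Grimsman, Seaton, Marden, and Brown [3] showed that it falls to $1/(k+1)$ when $k\ge1$ agents lose that ability.

Seaton and Brown [4] then argued that the worst cases are fragile. For a single-selection coverage game $G$, they define a distance $D(G)$ to the games that have an optimal equilibrium, and state the tight bound

$$
\mathrm{PoA}(G)\ \ge\ \min\left\{\frac12,\ \frac{1}{k+1-D(G)}\right\}.
$$

Later work measures fragility through the agents' payoff differences between equilibrium and optimal actions [5]–[7], or studies general communication networks [8], [9]. To our knowledge, the only earlier proof of the bound in terms of $D(G)$ is the one in [4]. It uses a lemma that modifies the game, a lemma on the structure of minimum perturbations, and a case analysis on the value covered by compromised agents. It also imports an inequality from [3], which in turn relies on [2].

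In this paper, we prove the theorem directly from the definitions. Since $D(G)$ is an infimum, any one successful perturbation bounds it from above, so minimum perturbations need not be understood at all. We take the resources that the compromised agents hold in an optimum and raise them all to the same value. This gives one inequality, the equilibrium conditions give a second, and the theorem follows from their sum. Section III contains the proof, and Section IV illustrates why a common value is used.

## II. Model

We use the model of [4].

### A. Coverage Game

There is a finite set $N$ of agents and a finite set $\mathcal R$ of resources with values $v_r\in[0,1]$. Agent $i$ picks one resource $a_i$ from a nonempty set $\mathcal A_i\subseteq\mathcal R$. Some agent has access to a resource of value $1$; we use this only to know that the optimum is positive.

For an action profile $a$ and $J\subseteq N$, let $R(a_J)$ be the set of resources picked by the agents in $J$, and let $R(a)=R(a_N)$. Write $v(T)=\sum_{r\in T}v_r$ for $T\subseteq\mathcal R$. The system objective is

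$$
W(a)=v(R(a)), \tag{1}
$$

and a profile is *optimal* if it maximizes $W$.

### B. Compromised Agents

A set $K\subseteq N$ of $k=|K|$ agents is *compromised*, and each $i\in K$ has utility $v_{a_i}$. Every other agent is *normal* and has the marginal contribution utility

$$
U_i(a)=W(a)-v(R(a_{N\setminus\{i\}}))=
\begin{cases}v_{a_i}&\text{if no other agent picks }a_i,\\ 0&\text{otherwise.}\end{cases} \tag{2}
$$

A profile is a (pure Nash) *equilibrium* if no agent can increase its utility by changing only its own action. When a normal agent deviates, its utility and $W$ change by the same amount. Hence:

$(\ast)$ *An optimal profile is an equilibrium exactly when each compromised agent holds a most valuable resource of its action set.*

For the same reason, equilibria exist: give each compromised agent a most valuable resource of its action set, and maximize $W$ over the remaining actions.

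### C. Quality of Equilibria

Let $\mathrm{NE}(G)$ be the set of equilibria of a game $G$. Its prices of anarchy and stability are

$$
\mathrm{PoA}(G)=\frac{\min_{a\in\mathrm{NE}(G)}W(a)}{\max_a W(a)},\qquad
\mathrm{PoS}(G)=\frac{\max_{a\in\mathrm{NE}(G)}W(a)}{\max_a W(a)}. \tag{3}
$$

### D. Distance from Optimal

For $p\in\mathbb R_{\ge0}^{\mathcal R}$, let $G_p$ be the game $G$ with values $v+p$. The *distance* of $G$ is

$$
D(G)=\inf\left\{|p|_1:\ p\in\mathbb R_{\ge0}^{\mathcal R},\ \mathrm{PoS}(G_p)=1\right\}. \tag{4}
$$

The perturbations we construct keep all values in $[0,1]$, so our results hold whether or not this is required in (4).

## III. Our Contributions

We prove the main theorem of [4], with its tightness claim spelled out.

**Theorem 1.** *Every single-selection coverage game $G$ as in Section II, with $k$ compromised agents, satisfies*

$$
\mathrm{PoA}(G)\ \ge\ \min\left\{\frac12,\ \frac{1}{k+1-D(G)}\right\}. \tag{5}
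$$

*The bound is tight. If $k\ge1$ and $0\le d<k$, or if $k=d=0$, then the infimum of $\mathrm{PoA}(G)$ over games with $k$ compromised agents and $D(G)=d$ equals the right side of (5).*

Several ingredients of the proof come from earlier work. Treating the compromised agents' share of the optimum separately follows [3], [4], and perturbing only the resources in that share is suggested by [4, Lemma 3]. Step 2 below is Vetta's deviation argument [2] (see also [10]), with the compromised agents' coverage subtracted as in [3], [4].

The new ingredient is the common value in Step 1. The resulting inequality (7) replaces both lemmas of [4], as well as equation (11) of [4], which as printed holds only when $D(G)=0$.

The following observation is proved in the appendix. It is not used to prove Theorem 1, and serves only to show that the tightness statement omits no pair $(k,d)$.

**Lemma 2.** *If $k=0$, then $D(G)=0$. If $k\ge1$, then $0\le D(G)<k$.*

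### Proof of Theorem 1

Fix an equilibrium $a^{ne}$ and an optimal profile $a^{opt}$. Write $D=D(G)$ and $S=R(a^{opt}_K)$. Let $h\le 1$ be the largest value of a resource available to a compromised agent, with $h=0$ if $K=\emptyset$. At equilibrium each compromised agent holds a most valuable resource of its action set, so

$$
h\ \le\ v(R(a_K^{ne}))\ \le\ W(a^{ne}). \tag{6}
$$

*Step 1: Raise every resource in $S$ to value $h$.* That is, put $p_r=h-v_r\ge0$ for $r\in S$, and $p_r=0$ otherwise. The profile $a^{opt}$ gains all of $|p|_1$ and no profile gains more, so $a^{opt}$ is optimal in $G_p$. In this profile each compromised agent now holds a resource of value $h$ and has access to none worth more. By $(\ast)$, it is an equilibrium of $G_p$. Since $|S|\le k$,

$$
D\ \le\ |p|_1\ \le\ kh-v(S). \tag{7}
$$

*Step 2: Count what the equilibrium misses.* Let $T=R(a^{opt})\setminus(S\cup R(a^{ne}))$. Each $r\in T$ equals $a_i^{opt}$ for some normal agent $i$, and different resources give different agents. Since $r$ is uncovered in $a^{ne}$, agent $i$ could earn $v_r$ by switching to it, so $v_r\le U_i(a^{ne})$. By (2), the normal agents' utilities sum to at most the value of the covered resources that no compromised agent holds. With (6), this gives

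$$
v(T)\ \le\ \sum_{i\notin K}U_i(a^{ne})\ \le\ W(a^{ne})-v(R(a_K^{ne}))\ \le\ W(a^{ne})-h. \tag{8}
$$

Now $R(a^{opt})\subseteq S\cup T\cup R(a^{ne})$. Adding (7) and (8), and then using $h\le1$ and (6), we obtain

$$
\begin{aligned}
W(a^{opt})&\le 2W(a^{ne})+(k-1)h-D\\
&\le 2W(a^{ne})+(k-1-D)h\\
&\le \max\{2,\ k+1-D\}\,W(a^{ne}).
\end{aligned} \tag{9}
$$

This is (5), because $k+1-D>0$ by (7).

*Tightness.* We combine the example of [4, Fig. 1] with copies of the standard two-agent example for the ratio $1/2$. Given $k\ge1$, $0\le d<k$, and an integer $m\ge0$, let $G$ consist of:

- a normal agent $0$ with action set $\{r_0\}$, where $v_{r_0}=1$;
- compromised agents $i=1,\dots,k$ with action sets $\{r_0,r_i\}$, where $v_{r_i}=1-d/k>0$;
- for each $j=1,\dots,m$, two normal agents with action sets $\{x_j,y_j\}$ and $\{x_j,z_j\}$, where $v_{x_j}=v_{y_j}=1$ and $v_{z_j}=0$.

In any $G_p$, every optimal profile puts each compromised agent $i$ on $r_i$, since agent $0$ already covers $r_0$ and nobody else can cover $r_i$. Such a profile is an equilibrium only if $p_{r_i}\ge d/k$ for $i=1,\dots,k$. Thus $D(G)\ge d$. Inequality (7), with $h=1$ and $v(S)=k-d$, gives $D(G)\le d$. Hence $D(G)=d$.

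All resources of positive value can be covered at once, for a total of $1+k-d+2m$. On the other hand, putting agents $0,\dots,k$ on $r_0$ and the $j$th pair on $(x_j,z_j)$ gives an equilibrium of value $1+m$. Indeed, the first agent of each pair earns the maximum utility $1$, and the second earns $0$ from either action. Therefore

$$
\mathrm{PoA}(G)\ \le\ \frac{1+m}{1+k-d+2m}. \tag{10}
$$

For $d\le k-1$, taking $m=0$ attains (5). For $d>k-1$, the right side of (10) tends to $1/2$ as $m\to\infty$. Finally, a single pair on its own has $k=0$, distance $0$, and price of anarchy $1/2$. $\blacksquare$

The limit in $m$ cannot be avoided. If $k\ge1$ and $D>k-1$, the first line of (9) gives $W(a^{opt})<2W(a^{ne})$, so no such game attains $1/2$.

## IV. Example

One might try to raise each compromised agent's optimal resource only as far as that agent's own best alternative. The following game shows that this can fail.

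Let $v_x=1$ and $v_y=v_z=1/2$. Agents $1$ and $2$ are compromised, with action sets $\{x,y\}$ and $\{y,z\}$, and agent $3$ is normal, with action set $\{x\}$. Only the profile $(y,z,x)$ covers all three resources, so it is the unique optimum of every $G_p$.

In this profile, agent $1$ falls short of its best payoff by $1/2$, and agent $2$ does not fall short at all. However, raising $y$ to satisfy agent $1$ draws agent $2$ away from $z$. A successful perturbation needs $p_z\ge p_y\ge1/2$, so it costs at least $1$. Step 1 raises both $y$ and $z$ to $h=1$ and costs exactly $1$. Thus $D(G)=1$, which is twice the total shortfall. Raising to a common value handles every such chain of reactions at once.

## V. Conclusion

The fragility theorem for single-selection coverage games follows from two elementary inequalities. The first limits the compromised agents' share of the optimum to $kh-D(G)$. The second limits the rest of the optimum to $2W(a^{ne})-h$. Their sum gives the bound of [4], and this bound cannot be improved for any possible number of compromised agents and distance.

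## Appendix

### Proof of Lemma 2

By (7) and $h\le1$, we have $0\le D(G)\le k-v(S)$. This proves the claim if $k=0$ or $v(S)>0$.

Suppose that $k\ge1$ and $v(S)=0$. Starting from $a^{opt}$, move each compromised agent to a most valuable resource of its action set. Only resources of value $0$ can become uncovered, so the new profile is still optimal. By $(\ast)$ it is an equilibrium, and hence $D(G)=0<k$. $\blacksquare$
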